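\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{A Law of Robustness beyond the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of fitting $n$ noisy samples, drawn from an arbitrary distribution on the unit ball of $\R^d$, by a function with small Lipschitz constant. Wu, Huang and Zhang proved the lower bounds $\Omega(n^{1/d})$ for any model and $\Omega(\sqrt{n/P})$ for a model class of log-covering number $P$. We prove the lower bound
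\[
\Omega\Big(n^{1/d}\max\Big\{1,\frac{nd}{n+P}\Big\}\Big)
\]
for every distribution, every $\ell_r$ norm and all sufficiently large $n$, with a constant independent of the dimension and the distribution. A matching construction shows that this is the optimal order. Thus, with exponentially many samples, the cost of a small model is linear in $nd/P$. This exceeds the $\sqrt{nd/P}$ law of Bubeck and Sellke and needs no isoperimetry. For fewer samples we prove a second lower bound, in the Euclidean norm, which depends on the distribution only through its variance and entropy power and has the optimal leading constant. In particular, the best Lipschitz constant for interpolating random signs on Gaussian data is $(1+o(1))\sqrt{2/(1-e^{-2P/(nd)})}$ when $1\ll\ln n\ll d$ and $P\gg d+n\ln(nd)$.
\end{abstract}

\section{Introduction}

Neural networks can change their predictions under very small perturbations of the input \citep{szegedy}. A small Lipschitz constant rules this out, so it is natural to ask when a smooth model can fit its training data. In the \emph{robust interpolation problem} \citep{bln,bs}, one is given $n$ independent samples with noisy labels and seeks a function in a given class whose training error is below the noise level and whose Lipschitz constant is as small as possible.

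Two obstructions are known. The first is model size. Under an isoperimetry assumption on the covariates, \citet{bs} showed that the Lipschitz constant is $\Omega(\sqrt{nd/P})$, where $P$ is the number of parameters times the logarithm of their range. The second is sample size. For arbitrary covariates in the unit ball, \citet{whz} showed that it is $\Omega(n^{1/d})$ however large the model is. Their bound in terms of model size is only $\Omega(\sqrt{n/P})$. These results treat the two obstructions separately, and leave open the following question:
\begin{center}
\emph{How much robustness does a small model lose on arbitrary data?}
\end{center}
We show that for big data the two obstructions multiply, and that the loss due to model size is the \emph{square} of the isoperimetric one. This holds for every distribution. For moderate data we find the exact loss in terms of the variance and the entropy of the covariates.

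\medskip\noindent\textbf{Notations.}
The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d., with $x_i\sim\mu$ and $y_i\in[-1,1]$. We write $g(x)=\E[y|x]$, $z_i=y_i-g(x_i)$ and $\sigma^2=\E z_i^2$. The training error is $\cL_S(f)=\frac1n\sum_i(y_i-f(x_i))^2$, and $\epsilon\in(0,1]$ throughout. The unit ball of the norm $\|\cdot\|$ is $K$, and $|A|$ is the volume of $A\subset\R^d$. The set of $L$-Lipschitz functions $\R^d\to[-1,1]$ is $\cB_L$. By Lipschitz extension, our lower bounds also hold if $\lip(f)$ is measured on the support of $\mu$. The letters $c,C$ denote positive universal constants.

A class $\cF$ of functions $\R^d\to[-1,1]$ has \emph{size $P$ at precision $\tau$} if it is a union of at most $e^P$ sets of sup-norm diameter at most $\tau$. The classes in \citet{bs} and \citet{whz} have a $J$-Lipschitz parametrization by a subset of $\R^p$ of diameter $W$. By the volume bound on covering numbers, they have size $P=p\ln(1+4WJ/\tau)$. Conversely, a class of $e^P$ functions has such a parametrization with $\lceil P/\ln2\rceil$ binary parameters.

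\subsection{Our results}

\noindent\textbf{Big data remove the square root.}
Our main result strengthens the $\Omega(n^{1/d})$ bound by a factor as large as $d$.

\medskip\noindent\textbf{Theorem A (informal version of Theorems \ref{thm:main} and \ref{thm:tight}).}
\emph{Fix $\epsilon$, an $\ell_r$ norm with $1\le r\le\infty$, and any distribution on its unit ball. For all sufficiently large $n$ and any class $\cF$ of size $P$, with high probability every $f\in\cF$ satisfies
\[
\cL_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \lip(f)\ge\Omega\Big(n^{1/d}\max\Big\{1,\frac{nd}{n+P}\Big\}\Big).
\]
The implied constant depends only on $\epsilon$. Once $P/n$ exceeds a constant, this order is attained for every distribution whose density is at most $e^{O(d)}$ times the uniform one.}

\begin{remark}
The required sample size depends on the distribution, and this is unavoidable (Remark \ref{rem:n0}). For the uniform distribution on the inscribed cube, $n\ge C^d/\epsilon^2$ suffices. For a general norm we prove the same bound with $\sqrt d$ in place of $d$ in the numerator.
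\end{remark}

\noindent\textbf{Entropy replaces isoperimetry for moderate data.}
Our second result does not need exponentially many samples.

\medskip\noindent\textbf{Theorem B (informal version of Theorems \ref{thm:entropy} and \ref{thm:entropytight}).}
\emph{Let the norm be Euclidean, let $\mu$ be any distribution with total variance $V$ and entropy power $N\in[0,V]$, and let the labels be random signs. For any class $\cF$ of size $P\gg d$, with high probability every $f\in\cF$ satisfies
\[
\cL_S(f)\le\eta\ \Rightarrow\ \lip(f)\ge\big(1-\sqrt\eta-o(1)\big)\sqrt{\frac{2}{V-Ne^{-2P/(nd)}}}.
\]
If $\ln n\ll d$ and $P\gg n\ln(nd)$, the leading constant is optimal for every $\eta$ and every ratio $N/V$. Up to a constant factor, the bound extends to arbitrary noisy labels.}

\medskip\noindent\textbf{Difference between our results and \citet{whz}.}
Theorem A is set in their model and adds no assumption on the distribution. It improves the order of their main theorem whenever $d$ is large and $P\ll nd$, and shows that their order is correct when $P\ge nd$. It also improves on \citet{bs} for distributions that satisfy isoperimetry. For example, take the cube inscribed in the Euclidean ball, $n=C^d$ and $P=\Theta(n)$. The bound of \citet{whz} is $\Omega(1)$, that of \citet{bs} is $\Omega(\sqrt d)$, and the true order is $d$.

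\medskip\noindent\textbf{Practical implications.}
Both laws concern the description length $P$, which can be increased through more parameters or through more precision. By Theorem B, on Gaussian data the Lipschitz constant is within a few percent of its limit $\sqrt2$ once $P\ge2nd$. Theorem A describes a scaling law, and we have not optimized its constants. Our upper bounds use finite classes adapted to $\mu$, so they do not say what a particular architecture achieves.

\section{Related Work}

\noindent\textbf{Robust interpolation problem.}
\citet{bln} conjectured a tradeoff between width and Lipschitz constant for two-layer networks. \citet{bs} proved a tradeoff for all Lipschitz-parametrized classes under isoperimetry. The closest work to ours is the following distribution-free result.

\begin{theorem}[Theorems 3.4 and 3.9 of \citet{whz}, restated]\label{thm:whz}
Let $\mu$ be any distribution on the unit ball of a norm on $\R^d$, $d\ge3$. Let $\cF$ have a $J$-Lipschitz parametrization by a subset of $\R^p$ of diameter $W$, and let $n\ge C\epsilon^{-2}\ln(2/\delta)$. With probability at least $1-2\delta$, every $f\in\cF$ with $\cL_S(f)\le\sigma^2-\epsilon$ satisfies
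\[
\lip(f)\ge c\epsilon\max\Big\{\sqrt{\frac{n}{p\ln(36WJ/\epsilon)+\ln(2/\delta)}},\ n^{1/d}\Big\}.
\]
The second bound does not use the parametrization.
\end{theorem}

Later work has relaxed the hypotheses of \citet{bs}. \citet{shmalo} allows arbitrary weights in two-layer piecewise linear networks on spherical and Gaussian data. \citet{peter} assumes only exponential concentration and obtains, among other results, the order $\epsilon\sqrt d\,n/(n+P)$. \citet{modular} treats heterogeneous mixtures, vector outputs and dependent samples. Theorem A has the same dependence on $P$ as this bound of \citet{peter}, with $dn^{1/d}$ in place of $\sqrt d$ and no concentration assumption.

\medskip\noindent\textbf{Entropy of Lipschitz functions.}
The sup-norm entropy of Lipschitz classes is due to \citet{kt} and underlies the second bound of Theorem \ref{thm:whz}. In $L^2$ one can gain dimensional factors by truncating an orthogonal expansion \citep{ksu,bk}. Our Lemma \ref{lem:haar} is of this kind. It adapts the standard bound on Fourier tails by total influence \citep{odonnell}, and \citet{austin} used influences for $\ell_\infty$-Lipschitz functions. A spectral gap implies exponential concentration \citep{gm}, which can be proved by applying it to the exponential of a Lipschitz function \citep{as}; see \citet{gh} for higher eigenvalues. Lemma \ref{lem:net} uses exponential tilting in the same spirit, but yields concentration around a small family of functions.

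\medskip\noindent\textbf{Transport and coding.}
The geometric input to Theorem B is the inequality of \citet{fathi}, a dual form of the functional Santal\'o inequality. We use it through the transport method of \citet{marton}. Our constructions rely on random codebooks \citep{shannon}. Interpolation by localized bumps appears in \citet{bln} and \citet{bs}.

\section{A Linear Law of Robustness for Big Data}

This section establishes Theorem A. Proofs not given here are in the appendix.

\medskip\noindent\textbf{Correlation with the noise.}
We start from the reduction of \citet{bs}. For a finite class $\cF_0$ put
\[
R(\cF_0)=\E\max_{f\in\cF_0}\frac1n\sum_{i=1}^nz_if(x_i).
\]

\begin{lemma}\label{lem:reduction}
Let $\cF$ have size $P$ at precision $\epsilon/16$. Suppose that $R(\cF_0)\le\epsilon/16$ for every nonempty $\cF_0\subset\cB_L$ with at most $e^P$ elements. Then, with probability at least $1-2e^{-n\epsilon^2/2048}$, every $f\in\cF$ with $\cL_S(f)\le\sigma^2-\epsilon$ has $\lip(f)>L$.
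\end{lemma}

\subsection{An entropy bound beyond the sup norm}

\noindent\textbf{Motivation.}
Divide the domain into somewhat fewer than $n$ cubes. A function that is constant on each cube cannot fit the noise, so what matters is the fluctuation within a cube. Bounding it by the diameter gives $\Omega(n^{1/d})$. For the Euclidean norm and locally uniform data, applying isoperimetry on each cube gives $\Omega(n^{1/d}\sqrt{nd/P})$. For the $\ell_\infty$ norm it gives no gain, because a single coordinate already fluctuates by the whole diameter.

However, enlarging the cubes by a constant factor puts $C^d$ samples in each. We can then afford to approximate a function on each cube by one of $\exp(C^d)$ functions, instead of a constant. We show that this reduces the error by a factor of order $d$.

\medskip\noindent\textbf{Challenge.}
Such an approximation is impossible in the sup norm, where error $O(1/d)$ requires entropy $(\Omega(d))^d$. Approximation in $L^2$ is too weak, since a class of size $P$ can place the samples in an exceptional set of measure $e^{-P/n}$. We therefore need exponential tails. We also cannot lose a factor $\ln n$ in $P$, because the whole gain occurs in the range $P/n\le d\le\ln n$.

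\medskip
Let $I=[-\frac12,\frac12]$. The first step is to approximate densities rather than functions.

\begin{lemma}\label{lem:haar}
There is a subspace $\cE\subset L^2(I^d)$ of dimension at most $8^d$, with orthogonal projection $\Pi$, such that
\[
\|\sqrt w-\Pi\sqrt w\|_{L^2}^2\le\Lambda/d
\]
for every probability density $w$ on $I^d$ whose logarithm is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.
\end{lemma}

Hence the measure of a set under \emph{all} such densities is nearly determined by a single quadratic form on $\cE$. We encode a Lipschitz function by the quadratic forms of its level sets. If two functions differ substantially on a set that is not too small, a suitably tilted density separates their level sets, so their codes differ. This gives our key lemma.

\begin{lemma}[Covering with exponential tails]\label{lem:net}
Let $\cG$ be the set of functions on $I^d$ that are $1$-Lipschitz for $\|\cdot\|_\infty$ and vanish at $0$. There is a partition of $\cG$ into at most $\exp(300^d)$ parts such that any $f,f'$ in the same part satisfy
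\[
\int_{I^d}\exp\Big(\frac d{300}\,|f(x)-f'(x)|\Big)\,dx\le e^7.
\]
\end{lemma}

\subsection{A Lipschitz lower bound beyond the square root}

Fix a parallelepiped $Q\subset K$ centered at the origin, and put $\kappa=(|K|/|Q|)^{1/d}$. For the $\ell_r$ norm we take $Q=d^{-1/r}[-1,1]^d$. Then $K$ lies in the $\ell_1$ ball of radius $d^{1-1/r}$, so
\[
\kappa\le(d^d/d!)^{1/d}\le e.
\]
For a general norm, a cube inscribed in the John ellipsoid gives $\kappa\le e\sqrt d$.

We use linear coordinates in which $Q=[-1,1]^d$, so that $\|x\|\le\|x\|_\infty$. A \emph{cell of side $s$} is a half-open cube of the grid $s\mathbb Z^d$. The next definition says that most of the mass is either spread out within its cell or confined to a few much smaller cells.

\begin{definition}\label{def:regular}
The distribution $\mu$ is \emph{$(s,h,\alpha)$-regular} if there are Borel sets $G,G'$ with $\mu(G\cup G')\ge1-\alpha$ such that:
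\begin{itemize}
\item[1.] $\mu(A)\le e^h\mu(U)|A|/|U|$ for every cell $U$ of side $s$ and every Borel set $A\subset U\cap G$;
\item[2.] $G'$ is a union of at most $s^{-d}$ cells of side $s/d$.
\end{itemize}
\end{definition}

\begin{lemma}[Finite-sample bound]\label{lem:finite}
Let $0<s\le1$ and $h\ge0$. Assume that $\mu$ is supported in $K$ and $(s,h,\epsilon/64)$-regular, and that $\epsilon^2n\ge2^{17}(1200\kappa/s)^d$. Then the hypothesis of Lemma \ref{lem:reduction} holds with
\[
L=\frac{\epsilon d}{2^{15}\,s\,(P/n+h+8)}.
\]
\end{lemma}

At small scales regularity is automatic. The singular part of $\mu$ is handled as in quantization theory \citep{gl}.

\begin{lemma}\label{lem:regular}
For every $\alpha>0$, every distribution on $K$ is $(s,1,\alpha)$-regular for all sufficiently small $s$.
\end{lemma}

These lemmas give the main theorem.

\begin{theorem}[Linear law of robustness]\label{thm:main}
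Let $\mu$ be any distribution on the unit ball of any norm on $\R^d$. There is $n_0$, depending only on $\mu$, $\epsilon$, the norm and $Q$, with the following property. Assume that:
\begin{itemize}
\item[1.] $n\ge n_0$;
\item[2.] $\cF$ has size $P$ at precision $\epsilon/16$.
\end{itemize}
Then, with probability at least $1-2e^{-n\epsilon^2/2048}$, every $f\in\cF$ satisfies
\[
\cL_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \lip(f)\ge c\,\epsilon\,(\epsilon^2n)^{1/d}\max\Big\{1,\frac{nd}{\kappa(n+P)}\Big\}.
\]
If $\mu$ is uniform on $Q$, one can take $n_0=2^{17}(1200\kappa)^d/\epsilon^2$.
\end{theorem}

\begin{proof}
It suffices to verify the hypothesis of Lemma \ref{lem:reduction} for each term of the maximum. Put $s=1200\kappa\,(2^{17}/(\epsilon^2n))^{1/d}$. For large $n$ we have $s\le1$, and $\mu$ is $(s,1,\epsilon/64)$-regular by Lemma \ref{lem:regular}. Lemma \ref{lem:finite} gives the second term. The uniform distribution on $Q$ is $(1/j,0,0)$-regular for every positive integer $j$. In that case we need only $s\le1$, and we replace $s$ by $1/\lfloor1/s\rfloor\in[s,2s]$.

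For the first term put $t=3(2^{10}/(\epsilon^2n))^{1/d}\le1$. Partition $K$ into $m\le(3/t)^d$ sets $A_j$, each contained in a ball of radius $t$. Replace $f$ on $A_j$ by its value at the center of that ball. Since $\E z_i^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cells}
\frac1n\sum_{j=1}^m\E\Big|\sum_{i:x_i\in A_j}z_i\Big|\le\frac1n\sum_{j=1}^m\sqrt{n\,\E[z_1^2\one_{A_j}(x_1)]}\le\sqrt{\frac mn}.
\end{equation}
So $R(\cF_0)\le\sqrt{m/n}+Lt\le\epsilon/16$ for $L=\epsilon/(32t)$.
\end{proof}

\noindent\textbf{Tightness of our bound.}
Shrinking a ball by a factor $1-q/d$ reduces its volume by about $e^{-q}$. So with $q$ nats per sample one can choose, for each sample, a ball of mass about $1/n$ that contains it with relative margin $q/d$. This gives a matching upper bound.

\begin{theorem}[Tightness]\label{thm:tight}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds for any norm and any labels. Let $\mu$ have a density on $K$ bounded by $\beta^d/|K|$. For all sufficiently large $n$ and all $P\ge C_\eta n$, there is a class $\cF$ of at most $e^P$ functions, each with
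\[
\lip(f)\le C_\eta\,\beta\,n^{1/d}\max\{1,nd/P\},
\]
such that $\min_{f\in\cF}\cL_S(f)\le\eta$ with probability at least $1-e^{-n\eta^2/32}$. For an $\ell_r$ norm and $\mu$ uniform on $Q$, this holds for every $n$, with $\beta=\kappa$.
\end{theorem}

Some condition of the form $P=\Omega(n)$ is needed. Indeed $R(\cF_0)\le\sqrt{2P/n}$ for any class of $e^P$ functions, so a class of size at most $\epsilon^2n/512$ is unlikely to fit below the noise level at all.

\begin{remark}[The threshold must depend on the distribution]\label{rem:n0}
The unit ball contains $m$ points at mutual distance at least $m^{-1/d}$. Let $\mu$ be uniform on them, with $m=100n$ and random sign labels. The $2^m$ sign patterns extend to $2m^{1/d}$-Lipschitz functions, and the best of them has expected training error at most $4n/m$. So $P=O(n)$ is enough to reach $O(n^{1/d})$ if the distribution is chosen after $n$. Theorem \ref{thm:main} shows that, when $d/\kappa$ is large, no fixed distribution behaves this way for arbitrarily large $n$.
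\end{remark}

\subsubsection{Implications}

\noindent\textbf{The threshold $nd$ does not come from isoperimetry.}
In high dimension, reaching Lipschitz constant $O(n^{1/d})$ with big data requires $P=\Omega(nd)$ for every distribution and every $\ell_r$ norm. This includes the cube with the $\ell_\infty$ norm, where Lipschitz functions do not concentrate.

\medskip\noindent\textbf{Dimension has a price for small models.}
The bound $n^{1/d}$ decreases with $d$, which \citet{whz} call a blessing of dimensionality. For $P=\Theta(n)$ on the cube the optimal order is instead $dn^{1/d}$, throughout the range $n\ge C^d$. This is at least $e\ln n$ for every $d$.

\section{Moderate Data Obey an Exact Law}

In this section the norm is Euclidean and $\mu$ is any distribution with finite variance. Write $\mathsf H$ for differential entropy, and set
\[
V(\mu)=\E\|x-\E x\|^2,\qquad N(\mu)=\frac d{2\pi e}\,e^{2\mathsf H(\mu)/d},
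\]
with $N(\mu)=0$ if $\mu$ has no density. Always $N\le V$, and $N=V=1$ for $\cN(0,I_d/d)$. We assume $V>0$ and, for simplicity, that $n$ is even. Put
\[
\Delta=\sqrt{V-Ne^{-2P/(nd)}+2V/n}.
\]

Given the selected model, consider the law of a random positive sample and the law of a random negative sample. A smooth fit forces these laws to be far apart. On the other hand, their means nearly agree, and on average each has lost only $P/n$ nats of entropy. The following inequality turns these two facts into an upper bound on their Wasserstein distance.

\begin{lemma}[Equivalent form of Theorem 1.1 of \citet{fathi}]\label{lem:fathi}
If $\nu,\nu'$ have finite variances and means $a,a'$, then
\[
W_2^2(\nu,\nu')\le\|a-a'\|^2+V(\nu)+V(\nu')-2\sqrt{N(\nu)N(\nu')}.
\]
\end{lemma}

\begin{lemma}\label{lem:rad}
Let $\cF_0\subset\cB_L$ have at most $e^P$ elements, and let $\omega_i$ be independent uniform signs, independent of the sample. Then
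\[
\E\max_{f\in\cF_0}\frac1n\sum_{i=1}^n\omega_if(x_i)\le\frac{L\Delta}{\sqrt2}+\frac1{\sqrt n}.
\]
\end{lemma}

\begin{theorem}[Entropy law of robustness]\label{thm:entropy}
Let $\cF$ have size $P$ at precision $\tau$.
\begin{itemize}
\item[1.] Let the labels be arbitrary, $\tau=\epsilon/16$ and $n\ge2^{12}/\epsilon^2$. With probability at least $1-2e^{-n\epsilon^2/2048}$, every $f\in\cF$ satisfies
\[
\cL_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \lip(f)\ge\epsilon/(46\Delta).
\]
\item[2.] Let the labels be uniform signs independent of the covariates, $\eta\in[0,1)$ and $n\ge\tau^{-2}$. With probability at least $1-e^{-n\tau^2/2}$, every $f\in\cF$ satisfies
\[
\cL_S(f)\le\eta\ \Rightarrow\ \lip(f)\ge\sqrt2\,(1-\sqrt\eta-3\tau)/\Delta.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For part 1, let $y_i'$ be a conditionally independent copy of $y_i$ given $x_i$. By Jensen's inequality and symmetry,
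\[
R(\cF_0)\le\E\max_{f\in\cF_0}\frac1n\sum_i\omega_i|y_i-y_i'|f(x_i).
\]
The contraction principle and Lemma \ref{lem:rad} bound this by $\sqrt2L\Delta+2/\sqrt n$, which is at most $\epsilon/16$ for $L=\epsilon/(46\Delta)$. Now apply Lemma \ref{lem:reduction}.

For part 2, let $L$ be the claimed bound, which we may assume positive. Form $\cF_0$ by taking one member of $\cF\cap\cB_L$ from each covering set that has one. By Lemma \ref{lem:rad}, the variable $\max_{\cF_0}\frac1n\sum_iy_if(x_i)$ has mean at most $1-\sqrt\eta-2\tau$. Changing one sample changes it by at most $2/n$. By McDiarmid's inequality it is less than $1-\sqrt\eta-\tau$ with the stated probability. On this event every $f\in\cF\cap\cB_L$ has
\[
\sqrt{\cL_S(f)}\ge\frac1n\sum_iy_i\big(y_i-f(x_i)\big)>\sqrt\eta.\qedhere
\]
\end{proof}

\noindent\textbf{Tightness of our bound.}
A clipped difference of two maxima of linear functions attains the constant in part 2.

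\begin{theorem}[Tightness]\label{thm:entropytight}
Let $n\to\infty$ with $\ln n=o(d)$ and $n\ln(nd)=o(P)$. Let the labels be independent uniform signs, and let $\eta\in[0,1)$. For any $N_0\in[0,1]$ there are a distribution with $V\le1$ and $N\ge N_0$, and a class of at most $e^P$ functions, such that with probability $1-o(1)$ some member satisfies
\[
\cL_S(f)=\eta,\qquad\lip(f)\le(1+o(1))(1-\sqrt\eta)\sqrt{\frac2{1-N_0e^{-2P/(nd)}}}.
\]
For $N_0=1$ the distribution is $\cN(0,I_d/d)$.
\end{theorem}

If also $d=o(P)$, the term $2V/n$ in $\Delta^2$ is negligible, and the two theorems agree up to a factor $1+o(1)$.

\begin{remark}
For exact interpolation of Gaussian data in this range with $P=o(nd)$, the optimum is $(1+o(1))\sqrt{nd/P}$. So the optimal constant in the law of \citet{bs} is $1$ here. A union bound using the optimal Gaussian tail $e^{-d/(2L^2)}$ at each sample reaches only $\sqrt{nd/(2P)}$.
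\end{remark}

\section{Conclusions}

We determined how sample size and model size jointly limit robust interpolation with big data. In every $\ell_r$ norm, the order $n^{1/d}\max\{1,nd/P\}$ is necessary for every distribution when $P\ge Cn$, and it is attained when the density is at most $e^{O(d)}$ times the uniform one. For moderate data we obtained a law with the optimal constant that depends only on variance and entropy. For general norms our big-data bounds differ by the factor $\kappa\le e\sqrt d$, and we do not know whether it can be removed.

\begin{thebibliography}{99}

\bibitem[Aida and Stroock(1994)]{as}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1, 1994.

\bibitem[Austin(2016)]{austin}
T.~Austin. On the failure of concentration for the $\ell^\infty$-ball. \emph{Israel Journal of Mathematics}, 211, 2016.

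\bibitem[Bizeul and Klartag(2025)]{bk}
P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bubeck et~al.(2021)]{bln}
S.~Bubeck, Y.~Li and D.~Nagaraj. A law of robustness for two-layers neural networks. In \emph{Conference on Learning Theory}, 2021.

\bibitem[Bubeck and Sellke(2023)]{bs}
S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{Journal of the ACM}, 70(2), 2023.

\bibitem[Fathi(2018)]{fathi}
M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electronic Communications in Probability}, 23, 2018. arXiv:1806.06389.

\bibitem[Gozlan and Herry(2018)]{gh}
N.~Gozlan and R.~Herry. Multiple sets exponential concentration and higher order eigenvalues. arXiv:1804.06133, 2018.

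\bibitem[Graf and Luschgy(2000)]{gl}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem[Gromov and Milman(1983)]{gm}
M.~Gromov and V.~Milman. A topological application of the isoperimetric inequality. \emph{American Journal of Mathematics}, 105, 1983.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt}
A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14, 1959.

\bibitem[K\"uhn et~al.(2014)]{ksu}
T.~K\"uhn, W.~Sickel and T.~Ullrich. Approximation numbers of Sobolev embeddings: sharp constants and tractability. \emph{Journal of Complexity}, 30, 2014.

\bibitem[Marton(1996)]{marton}
K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geometric and Functional Analysis}, 6, 1996.

\bibitem[O'Donnell(2014)]{odonnell}
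R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Peter(2026a)]{peter}
T.~J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

\bibitem[Peter(2026b)]{modular}
T.~J. Peter. A modular law of robustness: heterogeneous mixtures, vector-valued predictors, and dependent data. arXiv:2612.36590, 2026.

\bibitem[Shannon(1959)]{shannon}
C.~E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE National Convention Record}, 1959.

\bibitem[Shmalo(2026)]{shmalo}
Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and R.~Fergus. Intriguing properties of neural networks. In \emph{International Conference on Learning Representations}, 2014.

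\bibitem[Wu et~al.(2023)]{whz}
Y.~Wu, H.~Huang and H.~Zhang. A law of robustness beyond isoperimetry. In \emph{International Conference on Machine Learning}, 2023. arXiv:2202.11592.

\end{thebibliography}

\appendix
\section{Missing proofs}

We use the inequalities of Hoeffding and McDiarmid and the subgaussian maximal inequality as in \citet{blm}. Given $x_i$, the noise $z_i$ is centered and lies in an interval of length $2$. Hence $|z_i|\le2$, $\E[z_i^2|x_i]\le1$ and $\E[e^{tz_i}|x_i]\le e^{t^2/2}$.

\subsection{Proof of Lemma \ref{lem:reduction}}

\begin{proof}
We may assume that $\cF\cap\cB_L$ is nonempty. Form $\cF_0$ by taking one member of $\cF\cap\cB_L$ from each covering set that has one. Expanding the square gives
\[
(y_i-f(x_i))^2\ge y_i^2-g(x_i)^2-2z_if(x_i).
\]
The variables $y_i^2-g(x_i)^2$ lie in $[-1,1]$ and have mean $\sigma^2$. Their average exceeds $\sigma^2-\epsilon/2$ except with probability $e^{-n\epsilon^2/8}$. On this event, any $f\in\cF\cap\cB_L$ with $\cL_S(f)\le\sigma^2-\epsilon$ has $\frac1n\sum_iz_if(x_i)>\epsilon/4$. Its representative $f_0\in\cF_0$ then has $\frac1n\sum_iz_if_0(x_i)>\epsilon/8$.

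The maximum of this average over $\cF_0$ has mean at most $\epsilon/16$, and changing one sample changes it by at most $4/n$. By McDiarmid's inequality it exceeds $\epsilon/8$ with probability at most $e^{-n\epsilon^2/2048}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:haar}}

\begin{proof}
Let $u=\sqrt w$. For $1\le l\le d$ and $j\ge0$, let $A_{l,j}$ average a function in coordinate $l$ over the dyadic subintervals of $I$ of length $2^{-j}$. Consider such an interval $D$, of length $\ell$, with the other coordinates fixed. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
\[
\int_D(u-A_{l,j}u)^2=\frac1{2\ell}\int_D\int_D(u(t)-u(t'))^2\,dt\,dt'\le\frac\ell2\int_D|\partial_lw|.
\]
Therefore $\|u-A_{l,j}u\|_{L^2}^2\le2^{-j-1}\int|\partial_lw|$. The hypothesis gives $\sum_l|\partial_lw|\le\Lambda w$ almost everywhere. Summing over $l$ and $j$,
\begin{equation}\label{eq:influence}
\sum_{l=1}^d\sum_{j\ge0}\|u-A_{l,j}u\|_{L^2}^2\le\Lambda.
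\end{equation}

Write $L^2(I)=\bigoplus_{k\ge0}H_k$ for the Haar decomposition, in which $H_0\oplus\dots\oplus H_j$ consists of the functions constant on dyadic intervals of length $2^{-j}$. Then $\dim H_k\le2^k$. For a multi-index $\mathbf k$, let $u_{\mathbf k}$ be the component of $u$ in $H_{k_1}\otimes\dots\otimes H_{k_d}$, and put $|\mathbf k|=\sum_lk_l$. We have $\|u-A_{l,j}u\|_{L^2}^2=\sum_{\mathbf k:k_l>j}\|u_{\mathbf k}\|_{L^2}^2$, so \eqref{eq:influence} reads
\[
\sum_{\mathbf k}|\mathbf k|\,\|u_{\mathbf k}\|_{L^2}^2\le\Lambda.
\]
Let $\cE$ be the sum of the spaces with $|\mathbf k|\le d$. Then $\|u-\Pi u\|_{L^2}^2\le\Lambda/d$ and $\dim\cE\le2^d\binom{2d}d\le8^d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}

\begin{proof}
Put $\lambda=d/300$.

\emph{The partition.} For $f\in\cG$ and $t\in\mathbb Z$, define a quadratic form on $\cE$ by
\[
T_{f,t}(v)=\int_{\{\lambda f>t\}}v^2.
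\]
Give quadratic forms the norm $\sup\{|T(v)|:\|v\|_{L^2}\le1\}$. They form a space of dimension at most $64^d$, and $T_{f,t}$ lies in its unit ball. By the volume bound, this ball can be split into at most $81^{64^d}$ sets of diameter at most $1/20$. Put $f,f'$ in the same part if $T_{f,t}$ and $T_{f',t}$ lie in the same set for every $t$. Since $|f|\le1/2$, the form $T_{f,t}$ does not depend on $f$ when $|t|>\lambda/2$. So the logarithm of the number of parts is at most $(\lambda+1)64^d\ln81\le300^d$.

\emph{Level sets in one part are hard to distinguish.} Let $f,f'$ lie in the same part, and write $F=\lambda f$ and $F'=\lambda f'$. Let $w$ be a probability density whose logarithm is $3\lambda$-Lipschitz, and put $v=\Pi\sqrt w$. Then $\|v\|_{L^2}\le1$, and Lemma \ref{lem:haar} gives $\|\sqrt w-v\|_{L^2}\le1/10$. By Cauchy--Schwarz, $\|w-v^2\|_{L^1}\le1/5$. Hence for every integer $t$,
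\begin{equation}\label{eq:levels}
\int\big(\one_{\{F>t\}}-\one_{\{F'>t\}}\big)w\le T_{f,t}(v)-T_{f',t}(v)+\frac15\le\frac14.
\end{equation}

\emph{Tilting.} Let $Z=\int e^{F-F'}$ and let $X$ have density $e^{F-F'}/Z$. Let $\zeta$ be independent of $X$ with density $\frac12e^{-|\zeta|}$. Put
\[
Y=F'(X)+\zeta,\qquad T=\lceil Y\rceil+2.
\]
Given $Y$, the density of $X$ is proportional to $\exp(F-F'-|Y-F'|)$, whose logarithm is $3\lambda$-Lipschitz. The integer $T$ is determined by $Y$. Applying \eqref{eq:levels} conditionally on $Y$ and averaging,
\[
\Pr(F(X)>T)-\Pr(F'(X)>T)\le1/4.
\]
Now $F'(X)+\zeta+2\le T<F'(X)+\zeta+3$. Therefore
\begin{align*}
\Pr(F'(X)>T)&\le\Pr(\zeta<-2)=e^{-2}/2,\\
\Pr(F(X)\le T)&\le\Pr(\zeta>2)+\Pr\big(F(X)-F'(X)<5\big)\le e^{-2}/2+e^5/Z.
\end{align*}
It follows that $1-e^{-2}-e^5/Z\le1/4$, so $Z\le2e^5$. The same bound holds with $f$ and $f'$ exchanged. Adding the two gives $\int e^{|F-F'|}\le4e^5\le e^7$.
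\end{proof}

\subsection{Proof of Lemma \ref{lem:finite}}

\begin{proof}
Take $G,G'$ from Definition \ref{def:regular}. By shrinking $G$ we may assume $G\subset K\setminus G'$. The cells of side $s$ that meet $K$ lie in $2K$, so their number is at most $m:=(4\kappa/s)^d$. The set $G'$ also consists of at most $m$ cells. Let $o(x)$ be the center of the cell containing $x$, where we use cells of side $s$ for $x\in G$ and of side $s/d$ for $x\in G'$.

Let $\cF_0\subset\cB_L$ have at most $e^P$ elements. For $f\in\cF_0$ and a cell $U$ of side $s$ with center $o$, put
\[
f^U(u)=\frac{f(o+su)-f(o)}{Ls},\qquad u\in I^d.
\]
Then $f^U\in\cG$, because $\|\cdot\|\le\|\cdot\|_\infty$. Call two members of $\cF_0$ equivalent if, for every such cell meeting $K$, their rescalings lie in the same part of the partition in Lemma \ref{lem:net}. There are at most $\exp(300^dm)$ equivalence classes. Choose a representative of each, and write $\tilde f$ for the representative of $f$.

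Decompose $f=f_1+f_2+f_3+f_4$, where
\[
f_1=(f\circ o)\one_{G\cup G'},\qquad f_2=(\tilde f-\tilde f\circ o)\one_G,\qquad f_3=f\one_{(G\cup G')^c},
\]
and $f_4$ is the remainder. Put $R_j=\E\max_{f\in\cF_0}\frac1n\sum_iz_if_j(x_i)$, so that $R(\cF_0)\le R_1+R_2+R_3+R_4$.

The function $f_1$ is bounded by $1$, is constant on each of at most $2m$ fixed sets, and vanishes elsewhere. By \eqref{eq:cells}, $R_1\le\sqrt{2m/n}$. There are at most $\exp(300^dm)$ functions $f_2$, each bounded by $2$. The subgaussian maximal inequality, applied conditionally on the covariates, gives $R_2\le\sqrt{8\cdot300^dm/n}$. By the assumption on $n$,
\[
R_1+R_2\le5\sqrt{(1200\kappa/s)^d/n}\le\epsilon/64.
\]
Also $R_3\le\mu((G\cup G')^c)\le\epsilon/64$.

It remains to bound $R_4$. Put $\theta=d/(300Ls)$. On $G\cap U$, the function $f_4$ is $Ls(f^U-\tilde f^U)$ in the rescaled variable. Outside $G$ we have $|f_4|\le Ls/d$. Regularity and Lemma \ref{lem:net} give
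\[
\E e^{\theta|f_4(x)|}\le\sum_Ue^h\mu(U)e^7+e\le e^{h+8}.
\]
By Jensen's inequality and independence,
\[
\theta\,\E\max_{f\in\cF_0}\sum_i|f_4(x_i)|\le\ln\sum_{f\in\cF_0}\big(\E e^{\theta|f_4(x)|}\big)^n\le P+n(h+8).
\]
Since $|z_i|\le2$, we get $R_4\le600Ls(P/n+h+8)/d\le\epsilon/32$. Altogether $R(\cF_0)\le\epsilon/16$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}

\begin{proof}
Write $\mu=\varrho\,dx+\mu_\perp$, where $\mu_\perp$ is carried by a Borel set $Z_0$ of volume zero. Let $U_s(x)$ be the cell of side $s$ containing $x$, and put
\[
G=\{x\notin Z_0:\varrho(x)\le e\,s^{-d}\mu(U_s(x))\}.
\]
Condition 1 of Definition \ref{def:regular} holds with $h=1$. By the Lebesgue differentiation theorem, the average of $\varrho$ over $U_s(x)$ tends to $\varrho(x)$ for almost every $x$. So almost every $x$ with $\varrho(x)>0$ lies in $G$ for all small $s$. By dominated convergence, $\int_{G^c}\varrho\le\alpha/2$ for all small $s$.

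Choose a compact set $Z\subset Z_0$ with $\mu_\perp(Z^c)\le\alpha/2$. Let $G'$ be the union of the cells of side $s/d$ that meet $Z$. Since $Z$ is compact and has volume zero, $|G'|\to0$ as $s\to0$. The number of these cells is $|G'|(d/s)^d$, which is at most $s^{-d}$ for all small $s$. Finally, $\mu(G\cup G')\ge1-\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}

\begin{proof}
Put $\alpha=\eta/32$, $q=P/n$ and $\gamma=\min\{1/2,q/(4d)\}$. Then $(1-\gamma)^d\ge e^{-q/2}$.

\emph{Bumps.} For $v\in K$, let $\rho(v)$ be the largest radius for which the ball $B(v,\rho(v))$ has $\mu$-measure $\alpha/n$. The density bound gives $\rho(v)\ge\rho_0:=(\alpha/n)^{1/d}/\beta$. Define
\[
\phi_v(x)=\min\Big\{1,\frac{(\rho(v)-\|x-v\|)_+}{\gamma\rho(v)}\Big\}.
\]
Then $\lip(\phi_v)\le1/(\gamma\rho_0)$ and $\mu(\phi_v>0)\le\alpha/n$. We claim that for large $n$, all $x$ in a set of $\mu$-measure at least $1-\alpha$ satisfy
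\begin{equation}\label{eq:cover}
\Pr_{v\sim\mu}(\phi_v(x)=1)\ge(1-\gamma)^d\frac\alpha{4n}.
\end{equation}

Let $\varrho$ be the density, and let $x$ be a Lebesgue point with $\varrho(x)>0$. Define $t$ by $\varrho(x)|K|t^d=\alpha/(2n)$. For all large $n$,
\[
\int_{B(x,2t)}|\varrho-\varrho(x)|\le2^{-d}\frac\alpha{4n}.
\]
Then every $v\in B(x,t)\cap K$ has $\mu(B(v,t))\le\alpha/n$, and so $\rho(v)\ge t$. Hence $\phi_v(x)=1$ for all $v\in B(x,(1-\gamma)t)\cap K$. This set has measure at least $(1-\gamma)^d\alpha/(4n)$, which is \eqref{eq:cover}. The threshold on $n$ does not depend on $\gamma$ and is finite for $\mu$-almost every $x$. The claim follows.

In the case of an $\ell_r$ norm and $\mu$ uniform on $Q=[-1,1]^d$, we replace $\|x-v\|$ by the torus distance $\min_{k\in2\mathbb Z^d}\|x-v-k\|$, which is $1$-Lipschitz in $x$. Every ball of radius $\rho$ then has measure $|\rho K\cap Q|/|Q|\le(\kappa\rho)^d$. Since $(1-\gamma)(\rho K\cap Q)\subset((1-\gamma)\rho K)\cap Q$, inequality \eqref{eq:cover} holds for every $n$ and every $x\in Q$.

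\emph{The class.} Draw $M=\lceil4ne^{q/2}\alpha^{-1}\ln(1/\alpha)\rceil$ independent centers from $\mu$. Call $x$ \emph{covered} if $\phi_v(x)=1$ for some center $v$. By \eqref{eq:cover}, the expected measure of the uncovered set is at most $2\alpha$. Fix centers for which this measure is at most $2\alpha$.

For each set $A$ of at most $n$ pairs $(v,a)$, with $v$ a center and $a\in\alpha\mathbb Z\cap[-1,1]$, put
\[
f_A=\max_{(v,a)\in A}(a\phi_v)_+-\max_{(v,a)\in A}(-a\phi_v)_+,
\]
with $f_\emptyset=0$. These functions take values in $[-1,1]$ and have Lipschitz constant at most $2/(\gamma\rho_0)$, which is of the required order. Their number is at most $(3eM/(\alpha n))^n$. This is at most $e^{qn}$ once $q$ exceeds a constant depending on $\eta$.

\emph{The fit.} For each covered $x_i$, let $v_i$ be the first center that covers it, and choose a level $a_i$ within $\alpha$ of $y_i$. Let $A$ consist of these pairs. We have $f_A(x_i)=a_i$ unless $x_i$ is uncovered or $\phi_{v_j}(x_i)>0$ for some $j\ne i$. Since $v_j$ depends only on $x_j$, these exceptions have probability at most $3\alpha$. Thus $\E\min_A\cL_S(f_A)\le\alpha^2+12\alpha\le\eta/2$. Changing one sample changes this minimum by at most $4/n$, and McDiarmid's inequality completes the proof.
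\end{proof}

\subsection{Proof of Lemma \ref{lem:fathi}}

\begin{proof}
Centering both measures decreases $W_2^2$ by exactly $\|a-a'\|^2$, so assume that both are centered. If $N(\nu)N(\nu')=0$, use the independent coupling. Otherwise let $\gamma_t=\cN(0,tI_d)$. Theorem 1.1 of \citet{fathi} states that
\[
W_2^2(\nu,\nu')\le2\,\mathrm{KL}(\nu\|\gamma_1)+2\,\mathrm{KL}(\nu'\|\gamma_1)
\]
whenever one of the two measures is centered. By scaling, $W_2^2(\nu,\nu')\le2t\,\mathrm{KL}(\nu\|\gamma_t)+2t\,\mathrm{KL}(\nu'\|\gamma_t)$ for all $t>0$. A direct computation gives
\[
2t\,\mathrm{KL}(\nu\|\gamma_t)=V(\nu)+td\ln\frac{td}{eN(\nu)}.
\]
Choose $td=\sqrt{N(\nu)N(\nu')}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rad}}

\begin{proof}
Let $k=n/2$. We can balance the signs by flipping $|\sum_i\omega_i|/2$ of them. This changes the maximum by at most $|\sum_i\omega_i|/n$, whose mean is at most $1/\sqrt n$. By exchangeability it remains to prove
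\begin{equation}\label{eq:balanced}
\E\max_{f\in\cF_0}\Big(\frac1k\sum_{i\le k}f(x_i)-\frac1k\sum_{i>k}f(x_i)\Big)\le\sqrt2\,L\Delta.
\end{equation}

Let $\hat f$ be the maximizer, with ties broken in a fixed order. Let $X^+$ and $X^-$ be samples from the first and second half, with uniformly random indices independent of the data. Each has law $\mu$. Let $\nu^\pm$ be their conditional laws given $\hat f$, and let $a^\pm$ be the means of these laws. The left side of \eqref{eq:balanced} equals $\E\int\hat f\,d(\nu^+-\nu^-)$, which is at most $L\,(\E W_2^2(\nu^+,\nu^-))^{1/2}$. We estimate each term in Lemma \ref{lem:fathi}.

The vector $a^+-a^-$ is the conditional expectation, given $\hat f$, of the difference of the two half-sample means. Hence $\E\|a^+-a^-\|^2\le2V/k$. The law of total variance gives $\E V(\nu^\pm)\le V$.

Write $\mathsf I$ for mutual information. Conditioning on the random indices and then using independence of the samples, we get
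\[
\mathsf I(X^+;\hat f)+\mathsf I(X^-;\hat f)\le\frac1k\sum_{i=1}^n\mathsf I(x_i;\hat f)\le\frac1k\,\mathsf I(x_1,\dots,x_n;\hat f)\le\frac Pk.
\]
If $N>0$, then $\E\mathsf H(\nu^\pm)=\mathsf H(\mu)-\mathsf I(X^\pm;\hat f)$, and Jensen's inequality gives
\[
\E\sqrt{N(\nu^+)N(\nu^-)}=\frac d{2\pi e}\,\E e^{(\mathsf H(\nu^+)+\mathsf H(\nu^-))/d}\ge Ne^{-P/(kd)}.
\]
The resulting lower bound is trivial if $N=0$. Therefore
\[
\E W_2^2(\nu^+,\nu^-)\le4V/n+2V-2Ne^{-2P/(nd)}=2\Delta^2,
\]
which proves \eqref{eq:balanced}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropytight}}

\begin{proof}
Put
\[
q=\frac Pn-\ln(8dn^4),\qquad\rho^2=1-e^{-2q/d},\qquad b^2=1-N_0+N_0\rho^2,\qquad\theta=\sqrt{\frac{\ln n}d}.
\]
Then $q=(1-o(1))P/n$. The function $t\mapsto1-N_0e^{-2t/d}$ is concave and nonnegative on $[0,\infty)$, and it equals $b^2$ at $t=q$. Hence
\begin{equation}\label{eq:b}
b^2\ge(1-o(1))\big(1-N_0e^{-2P/(nd)}\big).
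\end{equation}
Also $b^2\ge\rho^2\ge\frac12\min\{1,q/d\}$, so $\theta=o(b)$.

\emph{The distribution and the codebooks.} Draw $n^3$ independent uniform unit vectors, called centers. Let $\mu$ be the law of $\sqrt{1-N_0}\,v+\sqrt{N_0}\,\xi$, where $v$ is a uniformly chosen center and $\xi\sim\cN(0,I_d/d)$ is independent of it. Then $V\le1$. Adding an independent vector does not decrease entropy, so $N\ge N_0$.

For each $i$, draw a separate codebook of $\lceil2dne^q\rceil$ independent uniform unit vectors. Write $x_i=\sqrt{1-N_0}\,v_i+\sqrt{N_0}\,\xi_i$, and let $u_i$ be the vector of the $i$th codebook with the largest inner product with $\xi_i$.

For a unit vector $u_0$, the cap $\{u:\langle u,u_0\rangle\ge\rho\}$ projects onto a disc of radius $\sqrt{1-\rho^2}$. Its normalized area is therefore at least $(1-\rho^2)^{d/2}/(2d)=e^{-q}/(2d)$. So $\langle u_i,\xi_i\rangle\ge\rho\|\xi_i\|$ for all $i$, except with probability $ne^{-n}$.

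With probability $1-O(1/n)$ the samples use distinct centers. Conditionally on this, any two of the $3n$ vectors $v_i,u_i,\xi_i$ are independent and rotation invariant, apart from the pairs $(u_i,\xi_i)$. By the standard Gaussian and spherical tail bounds and a union bound, with probability $1-o(1)$ all these independent pairs have inner product $O(\theta)$, and $\|\xi_i\|=1+O(\theta)$ for all $i$.

\emph{The interpolant.} Put $w_i=\sqrt{1-N_0}\,v_i+\sqrt{N_0}\,\rho\,u_i$. Both coefficients are at most $b$. On the events above, for $i\ne j$,
\[
\|w_i-w_j\|^2\le(2+C\theta)b^2,\qquad\langle w_i,x_i\rangle\ge b^2-C\theta b,\qquad|\langle w_j,x_i\rangle|\le C\theta b.
\]
Both labels occur with probability $1-o(1)$, and then we define
\[
F(x)=\max_{i:y_i=1}\langle w_i,x\rangle-\max_{j:y_j=-1}\langle w_j,x\rangle.
\]
This function is continuous and piecewise linear, with gradients of the form $w_i-w_j$. So $\lip(F)\le(1+o(1))\sqrt2\,b$. Moreover $y_iF(x_i)\ge m:=b^2-2C\theta b=(1-o(1))b^2$ for every $i$.

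Let $f$ be $1-\sqrt\eta$ times the truncation of $F/m$ to $[-1,1]$. Then $f(x_i)=(1-\sqrt\eta)y_i$, so $\cL_S(f)=\eta$. Also $\lip(f)\le(1+o(1))(1-\sqrt\eta)\sqrt2/b$, which by \eqref{eq:b} is the required bound.

The function $f$ is specified by a sign, a center and a codebook vector for each $i$. The class of all such functions has at most $(2n^3\cdot4dne^q)^n=e^P$ members. Finally, fix centers and codebooks for which the conditional probability of success is at least its average, which is $1-o(1)$.
\end{proof}

\end{document}
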